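\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textit{Step #1}}: #2\par\smallskip\noindent}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Minimal and maximal profit and cost yields\\ by a contraction argument}
\author{Claude}
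\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Djehiche, Hamad\`ene and Morlais that the
system of reflected backward SDEs for the expected profit and cost of an investment
has a minimal and a maximal solution. As in their work, the filtration is Brownian,
the generators are Lipschitz, the exit payments are continuous, and the data are
square integrable and compatible at the horizon. Their further assumption that an
exit payment is an It\^o process is not needed. We decide in advance which of the
two yields is reflected at each time. Tanaka's formula then gives an estimate which
both makes the Picard map a contraction and shows that its fixed point is extremal.
We also obtain a necessary and sufficient condition for uniqueness.
\end{abstract}

\noindent\textbf{AMS Classification subjects}: 60G40; 60H10; 93E20.

\section{Introduction}

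A firm that may abandon a project has to watch both sides of its balance sheet,
since the value of leaving on one side depends on what is expected on the other.
Djehiche, Hamad\`ene and Morlais \cite{DHM} model this by two coupled stopping
problems. Profit and cost accrue at rates $\psi_1$ and $\psi_2$, their values at the
horizon $T$ are $\xi^1$ and $\xi^2$, and an early exit involves a cost $a$ or a
profit $b$. The expected profit $Y^1$ and the expected cost $Y^2$ are required to
satisfy
\begin{align}
Y^1_t&=\esssup_{t\le\tau\le T}\E\Big[\int_t^\tau\psi_1(s)\,ds
 +(Y^2_\tau-a(\tau))\ind_{[\tau<T]}+\xi^1\ind_{[\tau=T]}\,\Big|\,\F_t\Big],\label{snell1}\\
Y^2_t&=\essinf_{t\le\sigma\le T}\E\Big[\int_t^\sigma\psi_2(s)\,ds
 +(Y^1_\sigma+b(\sigma))\ind_{[\sigma<T]}+\xi^2\ind_{[\sigma=T]}\,\Big|\,\F_t\Big],\label{snell2}
\end{align}
where $\tau$ and $\sigma$ are stopping times. The candidates for optimal exit are
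\begin{equation}\label{times}
\tau^*_t=\inf\{s\ge t:\ Y^1_s=Y^2_s-a(s)\}\wedge T,\qquad
\sigma^*_t=\inf\{s\ge t:\ Y^2_s=Y^1_s+b(s)\}\wedge T.
\end{equation}
In a Brownian filtration, and with rates that may depend on the unknowns, the
problem leads to a system of reflected backward SDEs (RBSDEs): for all $t\le T$,
\[
(\cS)\qquad\left\{
\begin{array}{l}
\displaystyle Y^1_t=\xi^1+\int_t^T\psi_1(s,Y^1_s,Z^1_s)\,ds+(K^1_T-K^1_t)-\int_t^TZ^1_s\,dB_s,\\[9pt]
\displaystyle Y^2_t=\xi^2+\int_t^T\psi_2(s,Y^2_s,Z^2_s)\,ds-(K^2_T-K^2_t)-\int_t^TZ^2_s\,dB_s,\\[9pt]
Y^1_t\ge Y^2_t-a(t),\qquad Y^2_t\le Y^1_t+b(t),\\[4pt]
\displaystyle\int_0^T(Y^1_s-Y^2_s+a(s))\,dK^1_s=\int_0^T(Y^1_s-Y^2_s+b(s))\,dK^2_s=0.
\end{array}\right.
\]
Suppose that the generators are Lipschitz, that $a$ and $b$ are continuous, and that
the data are square integrable and compatible at $T$ (Assumptions (B1)--(B3) below).
The main result of \cite{DHM}, Theorems 2.2 and 2.3 there, states that $(\cS)$ has a
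minimal solution if $b$ is an It\^o process, and a maximal solution if $a$ is one.
The two can differ.

The proof in \cite{DHM} solves the two equations in turn, each time with the obstacle
provided by the previous iterate. The iterates increase, and the work lies in showing
that their limit is a continuous solution. This takes a uniform bound on the
densities of one sequence of reflecting processes, weak compactness, the section
theorem, Dini's theorem and Peng's monotone limit theorem \cite{Peng}. The It\^o
assumption is used for the density bound. The two-mode extension of Djehiche and
Hamdi \cite{DH} follows the same route under assumptions of the same kind. One can
also regard $(\cS)$ as an obliquely reflected BSDE. However, the general
non-Markovian theorem of Chassagneux and Richou \cite{CR} requires a smooth
direction of reflection, and here the direction jumps whenever $a-b$ changes sign.

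In this paper we prove that both extremal solutions exist under (B1)--(B3) alone, by
an ordinary Picard iteration. To get the minimal solution we reflect $Y^1$ when
$a<b$ and $Y^2$ otherwise. To get the maximal one we reflect $Y^1$ when $a\le b$ and
$Y^2$ otherwise. We compare two solutions by applying Tanaka's formula to
\[
\max\{Y^1-\tilde Y^1,\ Y^2-\tilde Y^2\}.
\]
If ties in this maximum are broken according to the reflection rule, all reflection
terms of the wrong sign vanish. The resulting estimate gives both existence and
extremality. None of the limiting tools listed above is needed, and no comparison
theorem is quoted. From the theory of RBSDEs we use only the scalar equation with a
given obstacle and a generator free of $(y,z)$, that is, the classical Snell
envelope.

Several ingredients are borrowed. When the generators are free of $(y,z)$, the
difference $Y^1-Y^2$ solves a scalar RBSDE whose reflecting process splits into
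$K^1$ and $K^2$. This was observed in the proof of the uniqueness result
\cite[Theorem 3.1]{DHM}, and our Step 1 reverses that argument. The examples of
\cite[Section 3.2]{DHM}, where $a=b=0$, already show the two extremal reflection
rules. Picard iteration in weighted norms is standard \cite{PP,EPQ}, as is It\^o's
formula for $(x^+)^2$ in comparison proofs \cite{EKPPQ}. Fixed point arguments for
other obliquely reflected systems appear in \cite{Ram,CEK}, and following the
component with the largest difference is a familiar device for weakly coupled PDEs
\cite{IK}. What we add is the tie-breaking estimate of Lemma \ref{key} and its
double use.

Section 2 contains the tools, the assumptions and the statement of the theorem.
Section 3 contains the proof, followed by the optimality of the exit times
\eqref{times} and a criterion for uniqueness.

\section{Preliminaries and statement of the main result}

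Let $T>0$, let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\PP)$, and let
$(\F_t)_{t\le T}$ be its completed natural filtration. We use the following spaces:
\begin{itemize}
\item $\cS^2$: continuous adapted real processes $Y$ with
$\E[\sup_{t\le T}|Y_t|^2]<\infty$;
\item $\A^2$: non-decreasing processes $K\in\cS^2$ with $K_0=0$;
\item $\M^{k,2}$: progressively measurable $\R^k$-valued processes $V$ with
$\E\int_0^T|V_t|^2dt<\infty$.
\end{itemize}
Here $|\cdot|$ is the Euclidean norm. For a parameter $\beta\ge2$, to be chosen later,
we put
\[
\|V\|^2=\E\int_0^Te^{\beta t}|V_t|^2\,dt,\qquad \eps=\sqrt{2/\beta}.
\]
Each $\M^{k,2}$ is complete for $\|\cdot\|$. An expression such as $[a<b]$ denotes a
subset of $[0,T]\times\Omega$. For $K\in\A^2$, we say that $dK$ is \emph{carried by}
a set $H$ if $\int_0^T\ind_{H^c}\,dK=0$ a.s.

Besides It\^o calculus and martingale representation, we rely on two classical
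results. The first is Tanaka's formula \cite[Theorem VI.1.2]{RY}: for a continuous
semimartingale $X$, there is a continuous adapted non-decreasing process $A$ such
that
\begin{equation}\label{tanaka}
dX^+=\ind_{[X>0]}\,dX+dA.
\end{equation}
The second is the decomposition of the Snell envelope.

\begin{thm}[{\cite[Section 5]{EKPPQ}}]\label{scalar}
Let $g\in\M^{1,2}$, $\xi\in L^2(\F_T)$ and $S\in\cS^2$, with $S_T\le\xi$. There is a
unique $(D,\zeta,K)\in\cS^2\times\M^{d,2}\times\A^2$ such that, for all $t\le T$,
\[
D_t=\xi+\int_t^Tg_s\,ds+K_T-K_t-\int_t^T\zeta_s\,dB_s,\qquad D_t\ge S_t,\qquad
\int_0^T(D_s-S_s)\,dK_s=0.
\]
\end{thm}

We also need the usual energy estimate, in a one-sided form.

\begin{lemma}\label{energy}
Let $U\in\cS^2$ satisfy $U_T=0$ and $dU=-g\,dt+V\,dB+dR$, where $g\in\M^{1,2}$,
$V\in\M^{d,2}$, and $R$ is continuous, adapted and of finite variation. If the
measure $U^+dR$ is non-negative, then
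\[
\|\ind_{[U\ge0]}(U,V)\|\le\eps\,\|\ind_{[U\ge0]}\,g\|.
\]
\end{lemma}

\begin{proof}
We have $d(U^+)^2=2U^+dU+\ind_{[U\ge0]}|V|^2dt$. (Apply It\^o's formula to the
function that vanishes near $-\infty$ and has second derivative
$2\min\{1,(1+nx)^+\}$, and let $n\to\infty$.) Since $U_T=0$ and $U^+dR\ge0$,
integrating $d\big(e^{\beta t}(U^+_t)^2\big)$ gives
\[
\int_0^Te^{\beta t}\big(\beta(U_t^+)^2+\ind_{[U_t\ge0]}|V_t|^2\big)dt
\le2\int_0^Te^{\beta t}U_t^+g_t\,dt-2\int_0^Te^{\beta t}U_t^+V_t\,dB_t.
\]
The last integral has mean zero by the Burkholder--Davis--Gundy inequality, as
$U\in\cS^2$ and $V\in\M^{d,2}$. Take expectations, and use
$2U^+g\le\frac\beta2(U^+)^2+\eps^2\ind_{[U\ge0]}g^2$ together with $\beta/2\ge1$.
\end{proof}

Our assumptions are the first three of \cite{DHM}.
\begin{itemize}
\item[\textbf{(B1)}] For $i=1,2$, the process $\psi_i(\cdot,y,z)$ is progressively
measurable for each $(y,z)\in\R\times\R^d$, and $\psi_i(\cdot,0,0)\in\M^{1,2}$. For
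some constant $C$ and all values of the arguments,
\[
|\psi_i(t,\omega,y,z)-\psi_i(t,\omega,y',z')|\le C\,|(y-y',z-z')|.
\]
\item[\textbf{(B2)}] $a,b\in\cS^2$.
\item[\textbf{(B3)}] $\xi^1,\xi^2\in L^2(\F_T)$ and
$\xi^1-\xi^2\ge-(a(T)\wedge b(T))$ a.s.
\end{itemize}

\begin{definition}
A \emph{solution} of $(\cS)$ is a pair of triples
$(Y^i,Z^i,K^i)\in\cS^2\times\M^{d,2}\times\A^2$, $i=1,2$, for which $(\cS)$ holds
a.s. We denote it by $(Y,Z,K)$. It is \emph{minimal} (resp.\ \emph{maximal}) if, for
every solution $(\tilde Y,\tilde Z,\tilde K)$, we have a.s.\
$Y^i_t\le\tilde Y^i_t$ (resp.\ $Y^i_t\ge\tilde Y^i_t$) for $i=1,2$ and all $t\le T$.
\end{definition}

Every solution satisfies $Y^1-Y^2\ge-(a\wedge b)$. This difference equals $-a$
$dK^1$-a.e., and it equals $-b$ $dK^2$-a.e. Hence
\begin{equation}\label{support}
dK^1\text{ is carried by }[a\le b],\qquad dK^2\text{ is carried by }[b\le a].
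\end{equation}
So the system itself dictates which yield is reflected, except on $[a=b]$. The next
definition settles the remaining choice.

\begin{definition}
A \emph{reflection rule} is a predictable set $\Gamma$ with
$[a<b]\subset\Gamma\subset[a\le b]$. A solution \emph{follows} $\Gamma$ if $dK^1$ is
carried by $\Gamma$ and $dK^2$ is carried by $\Gamma^c$.
\end{definition}

As $a$ and $b$ are continuous and adapted, both $[a<b]$ and $[a\le b]$ are reflection
rules. The following theorem therefore contains Theorems 2.2 and 2.3 of \cite{DHM}.

\begin{thm}\label{main}
Assume \textup{(B1)--(B3)}. For each reflection rule $\Gamma$, exactly one solution
of $(\cS)$ follows $\Gamma$. This solution is minimal if $\Gamma=[a<b]$, and it is
maximal if $\Gamma=[a\le b]$.
\end{thm}

\section{Proof of Theorem \ref{main}}

Fix a reflection rule $\Gamma$, and take $\beta\ge2$ so large that $8C\eps<1$. For
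$f=(f^1,f^2)\in\M^{2,2}$, let $(\cS_f)$ denote the system $(\cS)$ with $f^i_s$ in
place of $\psi_i(s,Y^i_s,Z^i_s)$.

\step{1}{A solution of $(\cS_f)$ that follows $\Gamma$.}
Let $(D,\zeta,K)$ be given by Theorem \ref{scalar} for $g=f^1-f^2$,
$\xi=\xi^1-\xi^2$ and $S=-(a\wedge b)$. Set
\[
K^1_t=\int_0^t\ind_\Gamma\,dK,\qquad K^2_t=\int_0^t\ind_{\Gamma^c}\,dK.
\]
Both belong to $\A^2$. Martingale representation gives unique pairs
$(Y^i,Z^i)\in\cS^2\times\M^{d,2}$ satisfying the first two equations of $(\cS_f)$,
and
\[
Y^1_t-Y^2_t=\E\Big[\xi+\int_t^Tg_s\,ds+K_T-K_t\,\Big|\,\F_t\Big]=D_t.
\]
Since $D\ge-(a\wedge b)$, the two inequalities of $(\cS_f)$ hold. Its last line holds
too, because $D=-(a\wedge b)$ $dK$-a.e., and $a\wedge b$ equals $a$ on $\Gamma$ and
$b$ on $\Gamma^c$.

\step{2}{An estimate for the larger of the two differences.}
Let $(Y,Z,K)$ and $(\tilde Y,\tilde Z,\tilde K)$ be any solutions of $(\cS_f)$ and
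$(\cS_{\tilde f})$. Write $\delta Y^i=Y^i-\tilde Y^i$, define $\delta Z^i$ and
$\delta f^i$ in the same way, and set
\[
\Delta^i=(\delta Y^i,\delta Z^i),\qquad X=\delta Y^1-\delta Y^2,\qquad
M=\max\{\delta Y^1,\delta Y^2\}.
\]
Then $\delta Y^1_T=\delta Y^2_T=0$ and
\begin{equation}\label{diff}
\begin{aligned}
d(\delta Y^1)&=-\delta f^1dt+\delta Z^1dB-dK^1+d\tilde K^1,\\
d(\delta Y^2)&=-\delta f^2dt+\delta Z^2dB+dK^2-d\tilde K^2.
\end{aligned}
\end{equation}
For $d(K^1+K^2)$-a.e.\ time, $Y^1-Y^2$ equals $-a$ or $-b$, and so it is at most
$\tilde Y^1-\tilde Y^2$. With the symmetric statement, this gives
\begin{equation}\label{sign}
dK^1,\ dK^2\text{ are carried by }[X\le0],\qquad
d\tilde K^1,\ d\tilde K^2\text{ are carried by }[X\ge0].
\end{equation}
We now choose a predictable index $\iota$ with $M=\delta Y^\iota$, using $\Gamma$ to
break ties:
\[
G=([X>0]\cap\Gamma)\cup([X\ge0]\cap\Gamma^c),\qquad
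\iota=1\text{ on }G,\qquad\iota=2\text{ on }G^c.
\]

\begin{lemma}\label{key}
If $dK^1$ is carried by $\Gamma$ and $d\tilde K^2$ is carried by $\Gamma^c$, then
\begin{equation}\label{keyineq}
\|\ind_{[M\ge0]}\,\Delta^\iota\|\le\eps\,\|\ind_{[M\ge0]}\,\delta f^\iota\|.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{tanaka} to $X$ and to $-X$. Since $X^+=X+(-X)^+$, we get
\[
dX^+=\ind_{[X>0]}\,dX+dA\qquad\text{and}\qquad dX^+=\ind_{[X\ge0]}\,dX+dA',
\]
with $A$ and $A'$ continuous and non-decreasing. Multiplying the first identity by
$\ind_\Gamma$, the second by $\ind_{\Gamma^c}$, and adding, we find
$dX^+=\ind_G\,dX+dA''$, where $dA''=\ind_\Gamma\,dA+\ind_{\Gamma^c}\,dA'\ge0$.
As $M=\delta Y^2+X^+$,
\[
dM=\ind_G\,d(\delta Y^1)+\ind_{G^c}\,d(\delta Y^2)+dA''.
\]
By \eqref{sign} and the hypothesis, $dK^1$ is carried by
$[X\le0]\cap\Gamma\subset G^c$, and $d\tilde K^2$ is carried by
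$[X\ge0]\cap\Gamma^c\subset G$. Thus the terms $-dK^1$ and $-d\tilde K^2$ of
\eqref{diff} drop out, and
\[
dM=-\delta f^\iota dt+\delta Z^\iota dB+dR,\qquad
dR=\ind_G\,d\tilde K^1+\ind_{G^c}\,dK^2+dA''\ge0.
\]
Lemma \ref{energy} with $U=M$ gives \eqref{keyineq}.
\end{proof}

\step{3}{Existence.}
For $f\in\M^{2,2}$, let $(Y,Z,K)$ be the solution built in Step 1 and put
$\Phi(f)=(\psi_i(\cdot,Y^i,Z^i))_{i=1,2}$. By (B1), $\Phi$ maps $\M^{2,2}$ into
itself. We show that it is a contraction.

Apply Step 2 to the solutions built from $f$ and $\tilde f$. Both follow $\Gamma$, so
\eqref{keyineq} holds. By \eqref{sign} we have $X^+d(K^1+K^2)=0$. In view of
\eqref{diff}, Lemma \ref{energy} therefore applies to $U=X$ with
$R=\tilde K^1+\tilde K^2-K^1-K^2$, and gives
\[
\|\ind_{[X\ge0]}(\Delta^1-\Delta^2)\|\le\eps\,\|\delta f^1-\delta f^2\|
\le\sqrt2\,\eps\,\|\delta f\|.
\]
Consequently the process
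\[
\Lambda=\ind_{[M\ge0]}|\Delta^\iota|+\ind_{[X\ge0]}|\Delta^1-\Delta^2|
\]
satisfies $\|\Lambda\|\le(1+\sqrt2)\eps\|\delta f\|$. The same bound holds for the
process $\Lambda'$ obtained by exchanging the two solutions. This exchange replaces
$X$ by $-X$ and $M$ by $M'=\max\{-\delta Y^1,-\delta Y^2\}\ge-M$. At every
$(t,\omega)$, then, one of $M,M'$ is non-negative, and so is one of $X,-X$. Since
$|\Delta^i|\le|\Delta^j|+|\Delta^1-\Delta^2|$ for all $i,j$, it follows that
$|\Delta^i|\le\Lambda+\Lambda'$. Hence $\|\Delta^i\|\le5\eps\|\delta f\|$ for
$i=1,2$, and
\[
\|\Phi(f)-\Phi(\tilde f)\|\le C\big(\|\Delta^1\|^2+\|\Delta^2\|^2\big)^{1/2}
\le8C\eps\,\|f-\tilde f\|.
\]
So $\Phi$ has a fixed point $f$. For this $f$, the processes of Step 1 solve $(\cS)$
and follow $\Gamma$.

\step{4}{Minimality and maximality.}
Let $(Y,Z,K)$ and $(\tilde Y,\tilde Z,\tilde K)$ be solutions of $(\cS)$ such that
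$dK^1$ is carried by $\Gamma$ and $d\tilde K^2$ by $\Gamma^c$. Use Lemma \ref{key}
with $f^i=\psi_i(\cdot,Y^i,Z^i)$ and $\tilde f^i=\psi_i(\cdot,\tilde Y^i,\tilde Z^i)$.
By (B1) we have $|\delta f^\iota|\le C|\Delta^\iota|$. As $C\eps<1$, inequality
\eqref{keyineq} forces $\|\ind_{[M\ge0]}\Delta^\iota\|=0$, and in particular
$\|M^+\|=0$. By continuity, a.s.,
\begin{equation}\label{order}
Y^1_t\le\tilde Y^1_t\quad\text{and}\quad Y^2_t\le\tilde Y^2_t
\qquad\text{for all }t\le T.
\end{equation}

If $\Gamma=[a<b]$, then by \eqref{support} every solution meets the condition on
$\tilde K^2$. The solution of Step 3 is therefore minimal. If $\Gamma=[a\le b]$, every
solution meets the condition on $K^1$, and the solution of Step 3 is maximal.

Finally, for any $\Gamma$, two solutions that follow $\Gamma$ satisfy \eqref{order}
in both directions. They have the same $Y^i$, hence the same martingale parts and the
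same $Z^i$, and then the same $K^i$. \qed

\subsection{Optimality of the exit times}

The stopping problem of the introduction is now solved by the usual verification
argument.

\begin{cor}
Assume \textup{(B1)--(B3)}. Every solution of $(\cS)$, in particular the minimal and
the maximal one, satisfies \eqref{snell1} and \eqref{snell2} with
$\psi_i(s)=\psi_i(s,Y^i_s,Z^i_s)$. The times \eqref{times} are optimal.
\end{cor}

\begin{proof}
For a stopping time $\tau$ with values in $[t,T]$,
\[
Y^1_t=\E\Big[\int_t^\tau\psi_1(s)\,ds+(K^1_\tau-K^1_t)+Y^1_\tau\,\Big|\,\F_t\Big].
\]
Here $K^1_\tau-K^1_t\ge0$ and
$Y^1_\tau\ge(Y^2_\tau-a(\tau))\ind_{[\tau<T]}+\xi^1\ind_{[\tau=T]}$. For
$\tau=\tau^*_t$ both inequalities are equalities, by the last line of $(\cS)$ and the
continuity of the paths. For $Y^2$, use $-(K^2_\sigma-K^2_t)\le0$ and
$Y^2\le Y^1+b$ in the same way.
\end{proof}

\subsection{A criterion for uniqueness}

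In \cite[Theorem 3.1]{DHM}, uniqueness is studied when the generators are free of
$(y,z)$ and the set $[a=b]$ is $dt\otimes d\PP$-negligible. Theorem \ref{main} lets us
treat all Lipschitz generators. By an It\^o process we mean a continuous
semimartingale whose finite variation part is absolutely continuous in time.

\begin{thm}\label{unique}
Assume \textup{(B1)--(B3)}, and let $(Y,Z,K)$ be the minimal solution. Then $(\cS)$
has a unique solution if and only if
\begin{equation}\label{crit}
\int_0^T\ind_{[a=b]}\,dK^2=0\quad\text{a.s.}
\end{equation}
Condition \eqref{crit} holds if $\int_0^T\ind_{[a=b]}\,dt=0$ a.s.\ and at least one of
$a$, $b$ is an It\^o process.
\end{thm}

\begin{proof}
The minimal solution follows $[a<b]$, so it also follows $[a\le b]$ exactly when
\eqref{crit} holds. By Theorem \ref{main}, this is the case exactly when it
coincides with the maximal solution. Since $Y$ determines $Z$ and $K$, the first
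assertion follows.

For the second, let $c\in\{a,b\}$ be an It\^o process and put $U=Y^1-Y^2+c\ge0$. The
finite variation part of $dU$ has the form $h\,dt-dK^1-dK^2$, with $h$ pathwise
integrable. As $U=U^+$, formula \eqref{tanaka} reads $\ind_{[U=0]}\,dU=dA$. Comparing
finite variation parts, we get $\ind_{[U=0]}\,dK^2\le|h|\,dt$. On $[a=b]$ we have
$U=0$ $dK^2$-a.e. Therefore $\ind_{[a=b]}\,dK^2\le\ind_{[a=b]}|h|\,dt=0$.
\end{proof}

\begin{remark}
The It\^o assumption is not needed for existence, but it cannot be dropped from the
last assertion of Theorem \ref{unique}. Take $T=1$, $\psi_1=\psi_2=0$, $\xi^1=0$ and
$\xi^2=1$. Let $a$ be the Cantor function, and let $b(t)-a(t)$ be the distance from
$t$ to the Cantor set. Then $[a=b]$ is negligible, but it carries $da$. With
$Z^1=Z^2=0$, both
\[
(Y^1,Y^2,K^1,K^2)=(0,\,a,\,0,\,a)\qquad\text{and}\qquad
(Y^1,Y^2,K^1,K^2)=(1-a,\,1,\,a,\,0)
\]
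solve $(\cS)$. By Theorem \ref{main}, the first is the minimal solution and the
second is the maximal one.
\end{remark}

\end{document}
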